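# THE SQUARE-ROOT LIMIT OF STOCHASTIC GRADIENT IDENTIFICATION IN A SELF-TUNING LOOP

Claude

*Autonomous unpublished manuscript*

Let an input $u_n$ and an output $y_n$, both in $\mathbb R^m$, be related by the ARMAX model

$$A(z)y_{n+1}=B(z)u_n+C(z)w_{n+1},\qquad n\ge 0,\tag{1}$$

$$A(z)=I+A_1z+\cdots+A_pz^p,\quad B(z)=B_1+\cdots+B_qz^{q-1},\quad C(z)=I+C_1z+\cdots+C_rz^r .$$

Here $z$ is the backward shift, and $p,q\ge1$, $r\ge0$ are given. The matrix $\theta^\tau=[-A_1\cdots-A_p\ B_1\cdots B_q\ C_1\cdots C_r]$ is estimated by the stochastic gradient algorithm with a scalar gain $\gamma_n\ge0$:

$$\theta_{n+1}=\theta_n+\gamma_n\varphi_ne_{n+1}^\tau,\qquad e_{n+1}=y_{n+1}-\theta_n^\tau\varphi_n,\tag{2}$$

$$\varphi_n^\tau=[y_n^\tau\cdots y_{n-p+1}^\tau\ u_n^\tau\cdots u_{n-q+1}^\tau\ e_n^\tau\cdots e_{n-r+1}^\tau].\tag{3}$$

We put $y_0=e_0=w_0=0$, and all signals vanish at negative times. The input is that of the self-tuning regulator with a probing signal, so $u_n$ solves

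$$\theta_n^\tau\varphi_n=v_n,\qquad v_n=\sqrt{\varepsilon_n}\,\zeta_n,\tag{4}$$

where $1\ge\varepsilon_0\ge\varepsilon_1\ge\cdots\ge0$ are deterministic. The probing disturbs the output, so one wants $\varepsilon_n$ to decay as fast as identification permits. The following conditions are assumed throughout.

**(A1)** $\det B(z)\ne0$ for $|z|\le1$, and $C(z)-\frac12I$ is strictly positive real.

**(A2)** $A(z),B(z),C(z)$ have no common left factor, and $[A_p\ B_q\ C_r]$ has rank $m$. (We set $C_0=I$, so this is automatic when $r=0$.)

**(A3)** $\{w_n\}_{n\ge1}$ and $\{\zeta_n\}_{n\ge0}$ are independent i.i.d. sequences with mean zero. The noise $w_n$ has a density and moments of all orders, and $\zeta_n$ is bounded with covariance $I$.

The gain $\gamma_n$ is measurable with respect to $\mathscr F_n=\sigma(w_i,\zeta_i:i\le n)$. Let $\hat B_n$ be the block of $\theta_n^\tau$ that estimates $B_1$. Initial values $\theta_0$ are deterministic with $\det\hat B_0\ne0$. Since $\det\hat B_{n+1}=(1+\gamma_nu_n^\tau\hat B_n^{-1}e_{n+1})\det\hat B_n$ and $w_{n+1}$ has a density, (4) determines $u_n$ a.s. for all $n$. A gain is called *consistent* if $\theta_n\to\theta$ a.s. for every $\theta_0$.

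The classical gain is $1/r_n$, where $r_n=1+\sum_{i\le n}\|\varphi_i\|^2$. Goodwin, Ramadge and Caines [1] proved that gradient regulators with this gain are stable and optimal. Becker, Kumar and Wei [2] showed that in the scalar case, without probing, the estimate tends to a random multiple of the true parameter. Chen and Guo [3] restored consistency by slowly diminishing probing. In [4] they considered arbitrary regressors satisfying

$$\lambda_{\max}\Big(\sum_{i\le n}\varphi_i\varphi_i^\tau\Big)\Big/\lambda_{\min}\Big(\sum_{i\le n}\varphi_i\varphi_i^\tau\Big)=O\big((\log r_n)^\alpha\big).\tag{5}$$

Using a probing signal of logarithmically decaying variance, they showed that no $\alpha>1$ guarantees consistency. Yao and Zhang [5] have since shown that every $\alpha<1$ does, provided $r_n\to\infty$ and $r_n=O(r_{n-1})$. Liu, Zheng, Liu and Guo [6] obtained better control rates with larger gains, of order $r_n^{-\beta}$, and asked how little excitation such gains need for consistency. Least squares behaves quite differently. For scalar plants with white noise and a coprimeness condition, Z. Liu [7] proved it consistent in the loop (4) with no probing at all.

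The logarithmic limit in [4] belongs to one particular gain. What is the limit of the gradient algorithm when the gain is free to be chosen? We determine it for the loop (4), together with the best exponent of convergence.

A *schedule* is a deterministic nonincreasing sequence $a_n\in(0,1]$ with $a_n=O(n^{-\beta})$ for some $\beta>0$. It is used through the gain

$$\gamma_n=\min\{a_n,\ \|\varphi_0\|^{-2},\dots,\|\varphi_n\|^{-2}\}.\tag{6}$$

**Theorem 1.** *Under* (A1)–(A3), *the gain* (6) *is consistent in the loop* (1)–(4) *if and only if*

$$\sum_n a_n\varepsilon_n=\infty\tag{7}$$

*and*

$$\lim_{j\to\infty}\ \sup_{k\ge j}\ \frac{\sum_{n=j}^ka_n^2}{1+\sum_{n=j}^ka_n\varepsilon_n}=0 .\tag{8}$$

*When both hold, a.s. $\gamma_n=a_n$ for all large $n$ and*

$$\sum_{i\le n}\big(\|y_i\|^2+\|u_i\|^2\big)=O(n),\qquad\sum_{i\le n}\|y_{i+1}-w_{i+1}-v_i\|^2=o(n).\tag{9}$$

*When* (8) *fails, $P(\theta_n\to\theta)=0$ for every $\theta_0$.*

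For $a_n=1/(n+1)$ the criterion is $\sum\varepsilon_n/n=\infty$, which is the logarithmic scale of [4]. For $a_n\asymp n^{-\beta}$ and $\varepsilon_n\asymp n^{-\delta}$ it is $\delta<\beta\le1-\delta$. This window closes at $\delta=\frac12$. The next theorem locates the boundary exactly, and allows gains that depend on the data, on $\theta_0$, and even on $\theta$.

**Theorem 2.** *Consider the loop* (1)–(4) *under* (A1)–(A3).

(i) *If $\sum\varepsilon_n^2=\infty$, the gain* (6) *with $a_n=\varepsilon_n/(1+\sum_{i\le n}\varepsilon_i^2)$ is consistent.*

(ii) *If $\sum\varepsilon_n^2<\infty$, then for each $\Lambda>0$ there is a constant $K$ such that*

$$P(\theta_n\to\theta)\le K/\|\theta_0\|^2$$

*for every $\theta_0$ and every adapted nonincreasing gain with values in $[0,\Lambda]$. So no such gain is consistent. If $r=0$, $mp\ge3$ and the noise density is bounded, the word "nonincreasing" may be omitted.*

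**Theorem 3.** *In the same setting let $\varepsilon_n=(n+1)^{-\delta}$ with $0<\delta<\frac12$, and put*

$$s^*=\min\Big\{\frac{1-\delta}2,\ 1-2\delta\Big\}.$$

(i) *For the gain* (6) *with $a_n=(n+8)^{\delta-1}\log(n+8)$, we have $\|\theta_n-\theta\|=O(n^{-s})$ a.s. for every $s<s^*$ and every $\theta_0$.*

(ii) *For every consistent gain of the form* (6), *we have $\limsup n^s\|\theta_n-\theta\|=\infty$ a.s. for every $s>s^*$ and every $\theta_0$.*

The obstruction comes from the feedback. With the Frobenius norm on matrices, (2) and (4) give

$$\|\theta_{n+1}\|^2-\|\theta_n\|^2=2\gamma_nv_n^\tau e_{n+1}+\gamma_n^2\|\varphi_n\|^2\|e_{n+1}\|^2 .\tag{10}$$

For $v_n=0$ this is the orthogonality relation of [2]. Roughly, the noise lengthens the estimate by $\gamma_n^2$ per step, while the probing can shorten it by only $\gamma_n\varepsilon_n$. The net correction is then at most of order $\varepsilon_n^2$, whatever the gain. A related drift along manifolds of minimizers is studied in [8]. Our sufficiency proof builds on the Lyapunov function of [1], but does not need square-summable gains.

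We shall use three known results.

* The positive real lemma [9]. If $t_n=C(z)\xi_n$, there are $c>0$ and a nonnegative quadratic form $Q_n$ in $\xi_n,\dots,\xi_{n-r+1}$ such that
$$\xi_n^\tau(2t_n-\xi_n)\ge c\|\xi_n\|^2+Q_n-Q_{n-1}.\tag{11}$$
* The Dubins–Savage inequality [10]. If $X_i$ are martingale differences and $\sigma_n^2$ is the sum of their conditional variances up to time $n$, then for $x,\eta>0$,
$$P\Big(\sum_{i\le n}X_i\ge x+\eta\sigma_n^2\text{ for some }n\Big)\le(1+\eta x)^{-1}.\tag{12}$$
* The martingale strong law [11]. With the same notation, for every $\eta>0$,
$$\sum_{i\le n}X_i=O(1+\sigma_n^{1+\eta})\quad\text{a.s.}\tag{13}$$

Below, $c$ and $K$ are positive constants that may change from line to line. Statements about sample paths hold a.s., and $O(\cdot)$ and $o(\cdot)$ may depend on the path. We write $x_n\lesssim b_n$ if $\|x_n\|=O(n^\eta b_n)$ for every $\eta>0$. By the Borel–Cantelli lemma, a sequence with bounded moments of every order is $\lesssim1$. Since the noise has a density, there is $c_0>0$ with

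$$P(\|x+w_1\|\ge c_0)\ge\tfrac12\quad\text{for all }x\in\mathbb R^m.\tag{14}$$

Put $\tilde\theta_n=\theta-\theta_n$, $\xi_n=e_{n+1}-w_{n+1}$ and $t_n=\tilde\theta_n^\tau\varphi_n$. These are $\mathscr F_n$-measurable, and (1)–(4) give

$$t_n=C(z)\xi_n,\qquad y_{n+1}=v_n+\xi_n+w_{n+1},\qquad B(z)u_n=A(z)(v_n+\xi_n)+(A(z)-C(z))w_{n+1}.$$

By (A1), the filters $B^{-1}(z)$ and $C^{-1}(z)$ are stable. Hence

$$\varphi_n=\psi_n+J(z)\xi_n,\qquad\psi_n=F(z)w_n+G(z)v_n,\tag{15}$$

where $F,G,J$ are causal filters with geometrically decaying coefficients.

**Lemma 1.** (i) *If $x^\tau F(z)\equiv0$ and $x^\tau G(z)\equiv0$ for a constant vector $x$, then $x=0$.*

(ii) *On the event $\{\theta_n\to\theta\}$ we have $\varphi_n\lesssim1$, $\xi_n\lesssim1$ and* (9). *On this event the gain* (6) *equals $a_n$ for large $n$.*

*Proof.* (i) Write $x^\tau\varphi_n=P_1(z)y_{n+1}+P_2(z)u_n+P_3(z)e_{n+1}$. The row polynomials $P_1,P_2,P_3$ have degrees at most $p,q-1,r$, and $P_1(0)=P_3(0)=0$. With $M=P_2B^{-1}$, the hypotheses say that $P_1+MA=0$ and $P_1+P_3+M(A-C)=0$. Thus

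$$[-P_1\ \ P_2\ \ P_3]=M\,[A\ \ B\ \ C].$$

By coprimeness and the Bézout identity, $M$ is a polynomial, and $M(0)=P_3(0)=0$. If $M\ne0$, its degree is positive, so its leading coefficient annihilates $[A_p\ B_q\ C_r]$. This contradicts (A2).

(ii) We have $\varphi_n=\psi_n+J(z)C^{-1}(z)t_n$ with $t_n=o(\|\varphi_n\|)$. Take maxima, or sums of squares, up to time $n$ and absorb the last term. This gives $\max_{i\le n}\|\varphi_i\|\lesssim1$ and $\sum_{i\le n}\|\varphi_i\|^2=O(n)$. The rest follows from $\xi_n=C^{-1}(z)t_n$ and $a_n=O(n^{-\beta})$. ∎

We need martingale estimates that are uniform over late time intervals. Given a schedule, put $\kappa=\beta/4$ and write $U_n\preceq U_n'$ if

$$\sup_{k\ge j}\ \sum_{n=j}^k(U_n-U_n')\le O(j^{-\kappa}).$$

This relation is transitive and is preserved by positive linear combinations. For scalar martingale differences $X_n$, let $[X]_n$ be $X_n^2$ plus the conditional variance of $X_n$. Part (i) below is a weak form of an inequality of Delyon [12].

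**Lemma 2.** (i) *For all $j$ and all $\mu,x>0$,*

$$P\Big(\sup_{k\ge j}\sum_{n=j}^k(X_n-\mu[X]_n)>x\Big)\le e^{-\mu x}.$$

(ii) *On almost every path on which $U_n\ge0$ and $[X]_n\lesssim a_nU_n$, we have $\pm X_n\preceq\eta U_n$ for every $\eta>0$.*

(iii) *Fix $L$. Let $b_n\in[0,a_n]$ be $\mathscr F_{n-L}$-measurable, and let $E_n\in\mathscr F_{n+1}$ satisfy $P(E_n\mid\mathscr F_{n-L})\ge c$. Then $b_n\preceq Kb_n1_{E_n}$.*

*Proof.* Since $e^{x-x^2}\le1+x+x^2$ for all real $x$, the sequence $\exp\{\mu\sum_{n=j}^k(X_n-\mu[X]_n)\}$ is a supermartingale in $k$. The maximal inequality gives (i).

Taking $\mu=j^{2\kappa}$ and $x=j^{-\kappa}$, the Borel–Cantelli lemma gives $\pm X_n\preceq n^{2\kappa}[X]_n$. This implies (ii).

For (iii), apply (ii) with $U_n=b_n$ to $X_n=b_n\{P(E_n\mid\mathscr F_{n-L})-1_{E_n}\}$ along each residue class modulo $L+1$. ∎

The next lemma bounds how far the estimate can move towards $-\theta$. It does not assume that the loop is stable.

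**Lemma 3.** *Let the gain be adapted with values in $[0,\Lambda]$, and suppose that it is nonincreasing or that $r=0$. Put $\chi_i=\min(\|\varphi_i\|^2,1)$. Then for all $n$,*

$$\|\theta_n+\theta\|^2\ge\|\theta_0+\theta\|^2+\sum_{i<n}\big(c\gamma_i^2\chi_i-K\gamma_i\varepsilon_i\big)-S,\tag{16}$$

*where $S$ is a random variable with $P(S>x)\le K/x$. The constants do not depend on $\theta_0$, and depend on the gain only through $\Lambda$.*

*Proof.* Since $(\theta_i+\theta)^\tau\varphi_i=t_i+2v_i$, the increment of $\|\theta_i+\theta\|^2$ is

$$2\gamma_it_i^\tau\xi_i+4\gamma_iv_i^\tau\xi_i+2\gamma_i(t_i+2v_i)^\tau w_{i+1}+\gamma_i^2\|\varphi_i\|^2\|e_{i+1}\|^2 .$$

By (11) and summation by parts, or directly when $r=0$,

$$\sum_{i<n}2\gamma_it_i^\tau\xi_i\ge\sum_{i<n}\gamma_i\|\xi_i\|^2\ge c_1\sum_{i<n}\gamma_i\big(\|\xi_i\|^2+\|t_i\|^2\big)$$

for some $c_1>0$. The second term of the increment is at least $-c_1\gamma_i\|\xi_i\|^2-K\gamma_i\varepsilon_i$.

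The third term is a martingale difference with conditional variance at most $K\gamma_i(\|t_i\|^2+\varepsilon_i)$. By (12), its partial sums are at least $-c_1\sum\gamma_i(\|t_i\|^2+\varepsilon_i)-S_1$, where $P(S_1>x)\le K/x$.

The fourth term is at least $c_0^2\gamma_i^2\chi_i1\{\|e_{i+1}\|\ge c_0\}$. By (14), this quantity has conditional mean at least $c\gamma_i^2\chi_i$, and its conditional variance is at most $K\gamma_i^2\chi_i$. Applying (12) again and adding the four bounds gives (16). ∎

**Proof of Theorem 1.** *Sufficiency.* Assume (7) and (8). Fix $\rho<1$ close enough to $1$, and put

$$T_n=\sum_{i\le n}\rho^{n-i}\gamma_i\|\xi_i\|^2 .$$

Because the gain is nonincreasing,

$$\gamma_n\big(\|\xi_n\|^2+\|t_n\|^2+\|\varphi_n-\psi_n\|^2+Q_n\big)\le KT_n.\tag{17}$$

Call $n$ a *cut* if $\gamma_n<\min(a_n,\gamma_{n-1})$. At a cut $\gamma_n\|\varphi_n\|^2=1$, whereas $\gamma_n\|\psi_n\|^2\to0$. Therefore

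$$T_n\ge c\quad\text{at every sufficiently late cut.}\tag{18}$$

*Step 1. A Lyapunov inequality.* Let $g_n=\gamma_n^2\|\psi_n\|^2\|w_{n+1}\|^2$. By (17),

$$\gamma_n^2\|\varphi_n\|^2\|w_{n+1}\|^2\le2g_n+o(T_n).\tag{19}$$

Moreover $g_n\le K\gamma_n^2\big(1+\sum_{i\le n}\rho^{n-i}\|w_{i+1}\|^4\big)$. Sum this over $j\le n\le k$. The terms with $i<j$ contribute $\lesssim a_j^2$, and in the others $\gamma_n\le\gamma_i$. Hence, by Lemma 2(ii),

$$g_n\preceq K\gamma_n^2(1+\|w_{n+1}\|^4)\preceq K\gamma_n^2.\tag{20}$$

Since $\gamma_n\|\varphi_n\|^2\le1$, the recursion (2) gives

$$\|\tilde\theta_{n+1}\|^2-\|\tilde\theta_n\|^2\le-\gamma_n\xi_n^\tau(2t_n-\xi_n)+X_n+\gamma_n^2\|\varphi_n\|^2\|w_{n+1}\|^2,$$

where $X_n=2\gamma_n(\gamma_n\|\varphi_n\|^2\xi_n-t_n)^\tau w_{n+1}$. By (17), $[X]_n\lesssim a_nT_n$. Define

$$W_n=\|\tilde\theta_n\|^2+\gamma_{n-1}Q_{n-1}+c_2T_{n-1},$$

where $c_2$ is half the constant in (11). Note that $T_n=\rho T_{n-1}+\gamma_n\|\xi_n\|^2$. From (11), (19), (20) and Lemma 2(ii) we obtain

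$$W_{n+1}-W_n\preceq-cT_n+K\gamma_n^2.\tag{21}$$

*Step 2. Excitation.* By Lemma 1(i), there is an $L$ such that no nonzero vector annihilates the first $L$ coefficients of both $F$ and $G$. Put

$$Y_n=\tilde\theta_{n-L}\big(1+\|\tilde\theta_{n-L}\|^2\big)^{-1/2},\qquad d_n=\|\theta_n-\theta_{n-L}\|^2 .$$

Given $\mathscr F_{n-L}$, the vector $Y_n^\tau\psi_n$ is a constant plus a linear function of the independent variables $w_i,\zeta_i$, $n-L<i\le n$. Its conditional second moment is at least $c\varepsilon_n\|Y_n\|^2$. Its conditional fourth moment is at most $K$ times the square of the second. By the Paley–Zygmund inequality, the event

$$E_n=\{\|Y_n^\tau\psi_n\|^2\ge c\varepsilon_n\|Y_n\|^2\}$$

has conditional probability at least $c$.

On the other hand, $\|Y_n^\tau\psi_n\|\le\|t_n\|+\sqrt{d_n}\,\|\varphi_n\|+\|\varphi_n-\psi_n\|$, so

$$\gamma_n\|Y_n^\tau\psi_n\|^2\le K(T_n+d_n).$$

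By (2), (19), (20) and $g_n\lesssim a_n^2$, for large $n$,

$$d_n\le KT_n+K\sum_{i=n-L}^{n-1}g_i\preceq K(T_n+\gamma_n^2).$$

The weight $b_n=\min(a_n,\gamma_{n-L})\,\varepsilon_n\|Y_n\|^2$ is $\mathscr F_{n-L}$-measurable. If there is no cut in $(n-L,n]$, this minimum equals $\gamma_n$. If there is one, then $b_n\le1\le KT_n$ by (18). In both cases $b_n1_{E_n}\le K(T_n+d_n)$ for large $n$. Lemma 2(iii) now gives

$$\gamma_n\varepsilon_n\|Y_n\|^2\le b_n\preceq K(T_n+\gamma_n^2).$$

Since $\min(W_n,1)\le K(\|Y_n\|^2+d_n+T_n)$, the same bound holds for $\gamma_n\varepsilon_n\min(W_n,1)$. Adding a small multiple of it to (21) yields

$$W_{n+1}-W_n\preceq-c\gamma_n\varepsilon_n\min(W_n,1)-cT_n+K\gamma_n^2.\tag{22}$$

*Step 3. Convergence.* Fix $\eta>0$. By (8), the sum of $a_n(a_n-\eta\varepsilon_n)$ over any interval in $[j,\infty)$ is at most $o(1)$ as $j\to\infty$. We transfer this bound to $\gamma_n$.

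Divide $[j,k]$ into intervals, starting a new one at each cut. By (18) there are at most $1+K\sum_{n=j}^kT_n$ of them. On each, $\gamma_n=\min(a_n,b)$ for a constant $b$. The indices with $\eta\varepsilon_n\ge b$ form an initial segment, on which $\gamma_n(\gamma_n-\eta\varepsilon_n)\le0$. On the remaining segment $\gamma_n(\gamma_n-\eta\varepsilon_n)\le a_n(a_n-\eta\varepsilon_n)$. Thus

$$\sum_{n=j}^k\gamma_n^2\le\eta\sum_{n=j}^k\gamma_n\varepsilon_n+o(1)\Big(1+\sum_{n=j}^kT_n\Big).$$

Substituting in (22), we have, uniformly in $k\ge j$,

$$W_{k+1}-W_j\le\sum_{n=j}^k\gamma_n\varepsilon_n\big(K\eta-c\min(W_n,1)\big)-\frac c2\sum_{n=j}^kT_n+o(1).\tag{23}$$

If there are infinitely many cuts, then $\sum T_n=\infty$. Otherwise $\gamma_n=a_n$ eventually, and $\sum\gamma_n\varepsilon_n=\infty$ by (7). In either case $\sum(\gamma_n\varepsilon_n+T_n)=\infty$.

Let $0<x<1$ and take $\eta=cx/(2K)$. Since $W_n\ge0$, (23) shows that $W_n\le x$ infinitely often. Applying (23) from the last $j\le k$ with $W_j\le x$ gives $W_{k+1}\le x+o(1)$. Hence $W_n\to0$ and $\theta_n\to\theta$. Lemma 1(ii) gives (9) and $\gamma_n=a_n$ for large $n$.

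*Necessity.* If (7) fails, then $\sum\gamma_n\varepsilon_n\le\sum a_n\varepsilon_n<\infty$. By (16), $\theta_n\to\theta$ then requires

$$S\ge\|\theta_0+\theta\|^2-4\|\theta\|^2-K.\tag{24}$$

This has probability at most $K/\|\theta_0\|^2$, so the gain is not consistent.

It remains to derive (8) from $P(\theta_n\to\theta)>0$. Solving (4) for $u_n$ gives

$$\xi_n=h_n+D_nv_n,\qquad D_n=B_1\hat B_n^{-1}-I,$$

where $h_n$ and $D_n$ are measurable with respect to $\sigma(\mathscr F_{n-1},w_n)$. Consequently

$$v_n^\tau\xi_n=\varepsilon_n\operatorname{tr}D_n+X_n',\qquad[X']_n\le K\varepsilon_n\big(\|\xi_n\|^2+\|D_n\|^2\big),\tag{25}$$

where the $X_n'$ are martingale differences for this filtration.

On $\{\theta_n\to\theta\}$ we have $D_n=O(\|\tilde\theta_n\|)$, $\xi_n\lesssim1$ and eventually $\gamma_n=a_n$. Lemma 2(ii) therefore gives $-a_nv_n^\tau e_{n+1}\preceq\eta a_n\varepsilon_n$ for every $\eta>0$. By (14) and Lemma 2(iii), applied to the events $\{\|y_n\|\ge c_0,\ \|e_{n+1}\|\ge c_0\}$,

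$$a_n^2\preceq Ka_n^2\|\varphi_n\|^2\|e_{n+1}\|^2 .$$

Now sum (10) over $[j,k]$. As $\|\theta_n\|$ converges,

$$\sum_{n=j}^ka_n^2\le K\eta\sum_{n=j}^ka_n\varepsilon_n+o(1)$$

uniformly in $k\ge j$. The two sums are deterministic and $\eta$ is arbitrary, so (8) holds. ∎

**Proof of Theorem 2.** (i) The sequence $a_n$ is nonincreasing, and

$$a_n\le\frac{\varepsilon_n}{1+(n+1)\varepsilon_n^2}\le\frac1{2\sqrt{n+1}},$$

so it is a schedule. By the Abel–Dini theorem, $\sum a_n\varepsilon_n=\infty$ and $\sum a_n^2<\infty$. Theorem 1 applies.

(ii) First let the gain be nonincreasing. Then

$$\gamma_i^2\chi_i\ge\gamma_{i-1}^2\chi_i-(\gamma_{i-1}^2-\gamma_i^2),$$

and the bracketed terms sum to at most $\Lambda^2$. By (14), $E(\chi_i\mid\mathscr F_{i-1})\ge c$ for $i\ge1$. So (12) gives, for all $n$,

$$\sum_{i<n}\gamma_i^2\chi_i\ge c\sum_{i<n}\gamma_i^2-S',\qquad P(S'>x)\le K/x.$$

Since $c\gamma_i^2-K\gamma_i\varepsilon_i\ge-K^2\varepsilon_i^2/(4c)$, the sum in (16) is at least $-K(1+S')$. Hence $\theta_n\to\theta$ requires (24) with $S+KS'$ in place of $S$. This proves the bound.

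Next let $r=0$, $mp\ge3$, and let the noise density be bounded. For $i\ge p$, the vector $(y_i,\dots,y_{i-p+1})$ has a density on $\mathbb R^{mp}$ bounded independently of $i$, $\theta_0$ and the gain. Thus $E\chi_i^{-1}\le K$. The terms of the sum in (16) with $i<p$ are at least $-K$, and the others are at least $-K\varepsilon_i^2/\chi_i$. By Markov's inequality, $S'=\sum_{i\ge p}\varepsilon_i^2/\chi_i$ satisfies $P(S'>x)\le K/x$, and we conclude as before. ∎

**Proof of Theorem 3.** (i) The given sequence is a schedule satisfying (7) and $\sum a_n^2<\infty$. So $W_n\to0$, $\varphi_n\lesssim1$, $\theta_{n+1}-\theta_n\lesssim a_n$, and $\gamma_n=a_n$ eventually. Write $n'=\lfloor n/2\rfloor$. We shall use the elementary fact that, for $f_n\ge0$,

$$f_n\le o(f_{n'})+O(n^{-b})\quad\Longrightarrow\quad f_n=O(n^{-b}).\tag{26}$$

*Step 1. A first polynomial rate.* By (22), there is a deterministic $b>0$ such that, for $n'\le j\le n$,

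$$W_n\le W_j-c\sum_{i=j}^{n-1}a_i\varepsilon_iW_i+O(n^{-b}).$$

Take $j=n'$. Since $\sum_{i=n'}^{n-1}a_i\varepsilon_i\to\infty$, we get $\min_{n'\le i<n}W_i\le o(W_{n'})+O(n^{-b})$. Taking $j$ to be the minimizing index gives the same bound for $W_n$. By (26), $\tilde\theta_n=O(n^{-b/2})$.

*Step 2. A linear estimate.* Let $b_n$ be $a_n$ or $a_n\varepsilon_n$, and suppose that

$$U_{n+1}=(I-b_nM)U_n+b_n(X_n+P_n),$$

where the fixed linear map $M$ is coercive: $\langle U,MU\rangle\ge c\|U\|^2$. Let $X_n$ be a sum of two martingale difference sequences whose entries satisfy $[\,\cdot\,]_n\lesssim\nu_n^2$, and let $P_n\lesssim\pi_n$. Here $\nu_n$ and $\pi_n$ are powers of $n$. We claim that

$$U_n\lesssim\sqrt{b_n}\,\nu_n+\pi_n.\tag{27}$$

Solve the recursion from $n'$ to $n$. The homogeneous part is $o(\|U_{n'}\|)$. The weights of the forcing terms are deterministic. Their norms have sum at most $K$ and sum of squares at most $Kb_n$. Apply Lemma 2(i) to each entry of the weighted martingale sums, with $1/\mu=\sqrt{b_n}\,\nu_n$ and $x=\mu^{-1}\log^2n$. The Borel–Cantelli lemma and (26) give (27).

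*Step 3. Linearization.* Let $\Pi$ be the orthogonal projector onto $\{x:x^\tau F(z)\equiv0\}$. These are the directions that the noise does not excite, and $\Pi\psi_n=\Pi G(z)v_n=O(\sqrt{\varepsilon_n})$. Write $C^{-1}(z)=\sum_l\Gamma_lz^l$, and define random linear maps by

$$\mathcal H_nU=\psi_n\Big(\sum_l\Gamma_lU^\tau\psi_{n-l}\Big)^\tau .$$

Then $E\mathcal H_n=H+\varepsilon_nH'+O(1/n)$. Here $H$ and $H'$ are the expectations of the same expression with $\psi$ replaced by the stationary processes $F(z)w$ and $G(z)\zeta$ respectively.

Since $C^{-1}$ is strictly positive real, $\langle U,HU\rangle\ge cE\|U^\tau F(z)w\|^2$, and similarly for $H'$. We have $\Pi H=H\Pi=0$, and $H$ is coercive on the range of $I-\Pi$. By Lemma 1(i), $\Pi H'$ is coercive on the range of $\Pi$.

We treat the fluctuations of $\mathcal H_n$ by the Poisson equation method [13]. Set

$$R_n=\sum_{k\ge n}E(\mathcal H_k-E\mathcal H_k\mid\mathscr F_{n-1}),\qquad N_n=\mathcal H_n-E\mathcal H_n+R_{n+1}-R_n .$$

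The entries of $\mathcal H_k$ are quadratic forms in the independent vectors $w_i,v_i$, with geometrically decaying coefficients. Every term of $\Pi\mathcal H_k$ contains a factor $v_i$. Hence $R_n$, $N_n$ and $\varepsilon_n^{-1/2}\Pi N_n$ have bounded moments of every order, and $E(N_n\mid\mathscr F_{n-1})=0$.

Suppose that $\tilde\theta_n\lesssim x_n$ and $t_n\lesssim\omega_n$, where $x_n$ and $\omega_n$ are negative powers of $n$. One may always take $\omega_n=x_n$. Both $\xi_n$ and $\varphi_n-\psi_n$ are then $\lesssim\min(x_n,\omega_n)$. From $\xi_n=\sum_l\Gamma_l\tilde\theta_{n-l}^\tau\varphi_{n-l}$ we get

$$\xi_n-\sum_l\Gamma_l\tilde\theta_{n-1}^\tau\psi_{n-l}\lesssim a_n+x_n\omega_n .$$

Put $Z_n=\tilde\theta_n-a_nR_n\tilde\theta_{n-1}$, so that $Z_n-\tilde\theta_n\lesssim a_n$. Substitute the last estimate in (2), and use $a_n\tilde\theta_{n-1}-a_{n+1}\tilde\theta_n\lesssim a_n^2$. This gives

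$$Z_{n+1}=Z_n-a_n\big[(H+\varepsilon_nH')Z_n+N_n\tilde\theta_{n-1}+\varphi_nw_{n+1}^\tau+\Delta_n\big],\tag{28}$$

$$\Delta_n\lesssim a_n+x_n\omega_n,\qquad\Pi\Delta_n\lesssim a_n+\sqrt{\varepsilon_n}\,x_n\omega_n+\omega_n^2 .$$

The term $\omega_n^2$ comes from $(\varphi_n-\psi_n)\xi_n^\tau$. The two martingale terms in (28) and their conditional standard deviations are $\lesssim1$. After multiplication by $\Pi$ they are $\lesssim\sqrt{\varepsilon_n}+\omega_n$.

*Step 4. Iteration.* Apply (27) to $(I-\Pi)Z_n$ with $b_n=a_n$. We obtain

$$(I-\Pi)\tilde\theta_n\lesssim\sqrt{a_n}+\varepsilon_nx_n+x_n\omega_n .$$

By (15), it follows that $t_n\lesssim\sqrt{a_n}+\sqrt{\varepsilon_n}\,x_n+x_n\omega_n$. Start from $\omega_n=x_n$ and repeat this finitely many times. We may then take

$$\omega_n=\sqrt{a_n}+\sqrt{\varepsilon_n}\,x_n\lesssim\sqrt{\varepsilon_n},$$

and with this choice $(I-\Pi)Z_n\lesssim\omega_n$. (Under $\lesssim$, a sum of powers with logarithmic factors is equivalent to a single power.)

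Now apply (27) to $\Pi Z_n$ with $b_n=a_n\varepsilon_n$ and $\nu_n=\varepsilon_n^{-1/2}$:

$$\Pi Z_n\lesssim\sqrt{a_n}+\omega_n+\frac{a_n+\sqrt{\varepsilon_n}\,x_n\omega_n+\omega_n^2}{\varepsilon_n}.$$

Combining the two components, we have shown that $\tilde\theta_n\lesssim x_n$ implies

$$\tilde\theta_n\lesssim\sqrt{a_n}+a_n/\varepsilon_n+x_n\big(\sqrt{\varepsilon_n}+x_n\big).$$

Starting from Step 1, finitely many repetitions give $\tilde\theta_n\lesssim\sqrt{a_n}+a_n/\varepsilon_n\lesssim n^{-s^*}$.

(ii) Suppose that $\tilde\theta_n=O(n^{-s})$ on an event of positive probability, for some $s>0$, and fix $\eta>0$. By (7), there is an infinite deterministic set $\mathcal N$ of integers with $a_{2n}\ge n^{\delta-1-\eta}$. Choose it so that the blocks $[n,2n)$, $n\in\mathcal N$, are disjoint.

On the event in question, $\gamma_n=a_n$ eventually, $D_n=O(n^{-s})$ and $\xi_n\lesssim n^{-s}$. Divide (10) by the gain and sum over a block. Since $1/a_i$ is nondecreasing and $\|\theta_i\|^2-\|\theta\|^2=O(i^{-s})$, summation by parts gives

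$$\sum_{i=n}^{2n-1}\Big(2v_i^\tau\xi_i+2v_i^\tau w_{i+1}+a_i\|\varphi_i\|^2\|e_{i+1}\|^2\Big)=O(n^{1-\delta-s+\eta}),\qquad n\in\mathcal N.\tag{29}$$

By (25) and (13), the first terms sum to $O(n^{1-\delta-s})+o(n^{(1-\delta)/2})$.

The block sums of $v_i^\tau w_{i+1}$ are independent and asymptotically normal, with variances of order $n^{1-\delta}$. By the second Borel–Cantelli lemma, they exceed $n^{(1-\delta)/2}$ for infinitely many $n\in\mathcal N$.

Finally, $y_i-w_i\to0$ and $e_i-w_i\to0$. By the law of large numbers, the third terms sum to at least $cna_{2n}\ge cn^{\delta-\eta}$ for large $n\in\mathcal N$.

Thus (29) implies, along an infinite sequence of $n$,

$$n^{(1-\delta)/2}+n^{\delta-\eta}=O(n^{1-\delta-s+\eta}).$$

Letting $\eta\to0$ gives $s\le s^*$, which proves the theorem. ∎

**Remark 1.** Chen and Guo [4] noted that other algorithms might tolerate weaker excitation than the gradient algorithm. In the loop (4) the comparison can now be made. For the scalar white-noise plants of [7] and $\varepsilon_n=(n+1)^{-\delta}$ with $\delta<1$, the least squares error is $O\big(n^{-(1-\delta)/2}\sqrt{\log\log n}\big)$. The best scheduled gradient algorithm has the same exponent for $\delta\le\frac13$ and a strictly worse one for $\frac13<\delta<\frac12$. It can still be made consistent at $\delta=\frac12$, but not for $\delta>\frac12$.

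**Remark 2.** The theorems concern scalar gains and regressors generated by (4). They say nothing about arbitrary sequences satisfying (5). Two questions remain open. (i) When (8) holds and (7) fails, we have excluded consistency by taking $\|\theta_0\|$ large. Is $P(\theta_n\to\theta)=0$ for every $\theta_0$ in this case? (ii) Can monotonicity of the gain be dropped from Theorem 2(ii) when $r>0$?
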